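# Independent byproducts give an exponential depth advantage in measurement-based generative modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational measurement-based quantum computation (MBQC) leaves some random byproducts uncorrected and uses them to generate probability distributions. Known advantages of this approach concern small systems, or rely on a random bit shared between distant qubits. We show that independent local byproducts, combined with the usual final Pauli correction, already give an exponential advantage in depth. We construct a distribution on $N$ bits that this model generates exactly in $17$ layers on graphs of logarithmic degree, or in depth $O(\log\log N)$ with two-qubit gates. Unitary circuits need depth $\Theta(\log N)$ to bring their total variation distance from it below any constant smaller than one. The lower bound allows arbitrary gates, connectivity and clean work qubits. It also holds for circuits of unital channels, and hence for variational MBQC without the final correction. On a ring, we prove a tight separation between constant depth with byproducts and depth $\Theta(\log N)$ for unitary circuits. The main tool is a depth bound that depends only on the target probabilities and is valid for every choice of phases.

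## 1 Introduction

A measurement-based quantum computation consists of single-qubit measurements on an entangled resource state [1]. Their outcomes are random and leave Pauli byproducts, which are normally removed by adapting later measurements. Majumder *et al.* [2] proposed to remove each byproduct only with a trainable probability, and to use the resulting channel as a generative model.

They compared three models. The unitary model $U$ corrects every byproduct. The channel $\mathcal E$ retains some of them. The channel $\tilde{\mathcal E}$ also retains some, but undoes their accumulated Pauli operator at the end, so that only random sign flips of the rotation angles survive. Their simulations favored $\tilde{\mathcal E}$ over both alternatives. Their theorem separates $\mathcal E$ from $U$ for three qubits and one layer, and they left the behavior at larger sizes open.

To establish that byproducts are a resource, one needs a distribution that they make cheap and that every competing circuit finds expensive, even approximately. Two obstacles stand in the way. First, independent byproducts create no correlations outside light cones, so the standard way of proving depth bounds fails. Second, a distribution fixes only the moduli of a wave function, and a competitor is free to choose its exponentially many phases.

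In this work, we overcome both obstacles. We prove that $\tilde{\mathcal E}$ can be exponentially shallower than every circuit of unitary gates or unital channels, a class that contains $U$ and $\mathcal E$ on every resource graph. The reason is that $\tilde{\mathcal E}$ uses each random bit twice. The byproduct writes the bit into the computation, and the final correction erases it. A unital circuit has no such means of erasure, and we exhibit a target for which it cannot do without one at small depth.

Sec. 2 reviews earlier work and Sec. 3 defines the models. Sec. 4 states the results, and Sec. 5 discusses their limits. The appendices contain the proofs.

## 2 Related works

Ref. [3] showed that the three-qubit separation of Ref. [2] needs only one trainable correction probability. The closest work to ours is Ref. [4], which obtains a separation at all sizes, including an $\Omega(N)$ depth bound on a line. There, one shared random bit controls Pauli gates on distant qubits, and the proof rests on a correlation between disjoint light cones. We use only the independent byproducts of the original proposal, and our main lower bound assumes no geometry.

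Glasser *et al.* [5] separated the bond dimensions that Born machines and locally purified states need for exact representation. Approximate depth bounds based on a measurement distribution are known from expansion arguments [6]. Such arguments also apply to circuits that discard qubits. These circuits can sample our targets at small depth, so expansion cannot give our separations. Removing the workspace of a sampler is the subject of index erasure [7], where the phases of the target are prescribed and the lower bounds count oracle queries.

Malz *et al.* [8] proved that normal matrix product states with nonzero correlation length have preparation depth $\Theta(\log N)$ in one dimension. We use their upper bound. For one state of Affleck–Kennedy–Lieb–Tasaki type [9], we extend their lower bound to all states with approximately the same measurement probabilities.

Several of our ingredients are known. Rotations whose signs are parities compute Boolean functions [10, 11]. Sparse random parities combined with a quadratic term are a standard construction of local pseudorandom generators [12]. The relation between signs and Rényi entanglement was studied in Ref. [13]. Our proof on the ring uses the Knill–Laflamme condition [14] and the standard tensor product of dual solutions of semidefinite programs.

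## 3 Methods

### 3.1 Variational MBQC on graph states

We use a graph state with $N$ rows and $D+1$ columns. Each row is a path, and column $j\le D$ carries a graph $G_j$. Measuring the first $D$ columns in the $XY$-plane implements

$$
U(\boldsymbol\theta,\boldsymbol s)=\prod_{j=D,\dots,1}\Big(H^{\otimes N}\,CZ_{G_j}\prod_{i=1}^N Z_i^{s_i^j}e^{i\theta_i^jZ_i}\Big)
\tag{1}
$$

on $|+\rangle^{\otimes N}$. Here $CZ_G$ applies a controlled-$Z$ gate on every edge of $G$. The last column is measured in the computational basis. Ref. [2] takes every $G_j$ to be the ring. We allow other graphs, and call their maximum degree $\Delta$ the *degree* of the model.

A byproduct at $(i,j)$ is corrected with probability $p_i^j\in[0,1]$. The retained byproducts $s_i^j$ are therefore independent, with $\Pr[s_i^j=1]=(1-p_i^j)/2$. The three models are:

- $U$, which applies $U(\boldsymbol\theta,\boldsymbol 0)$;
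- $\mathcal E$, which applies $U(\boldsymbol\theta,\boldsymbol s)$ for a random $\boldsymbol s$;
- $\tilde{\mathcal E}$, which applies $P(\boldsymbol s)^\dagger U(\boldsymbol\theta,\boldsymbol s)$ for a random $\boldsymbol s$.

The Pauli operator $P(\boldsymbol s)=U(\boldsymbol 0,\boldsymbol s)U(\boldsymbol 0,\boldsymbol 0)^\dagger$ is the product of the byproducts after propagation through the Clifford layers.

### 3.2 Byproducts as bit flips that are undone

Suppose that $D$ is odd, that edges occur only in even columns, and that byproducts are retained only in odd columns. Write $|+\rangle=H|0\rangle$ and group the Hadamard gates in pairs around the odd layers. Eq. (1) becomes a circuit on $|0\rangle^{\otimes N}$ with layers

$$
\prod_i X_i^{s_i^j}e^{i\theta_i^jX_i}\quad(j\text{ odd}),
\qquad
CZ_{G_j}\prod_i e^{i\theta_i^jZ_i}\quad(j\text{ even}).
\tag{2}
$$

Moving an $X$ through a $CZ$ gate produces only additional $Z$ operators, which do not affect the readout. The final correction thus adds $\sum_j s_i^j \bmod 2$ to output bit $i$.

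Every two-qubit gate is a product of $O(1)$ gates of the kinds in Eq. (2). Consequently, $\tilde{\mathcal E}$ can run any depth-$T$ circuit of two-qubit gates, insert independent fair bit flips, and repeat each flip on the same qubit at the end. This takes $O(T)$ layers of degree one and preserves the connectivity.

### 3.3 Competing circuits and distance

A *circuit* starts from a product state and applies $T$ layers of gates. A gate is a quantum channel on a set of qubits, and gates in the same layer must commute. A gate is *unital* if it maps the identity to itself. A circuit is *unitary* if its input is pure and all its gates are unitary.

For a set $S$ of qubits, let $\Gamma_t(S)$ be the union of $S$ and the supports of the gates in layer $t$ that meet $S$. Define

$$
B(J)=\Gamma_1\circ\cdots\circ\Gamma_T(J),\qquad
C(J)=\Gamma_T\circ\cdots\circ\Gamma_1(B(J)).
$$

Thus $B(J)$ is the backward light cone of $J$, and $C(J)$ is the forward light cone of $B(J)$. We have $C(J)=\bigcup_{i\in J}C(\{i\})$, and $i'\in C(\{i\})$ if and only if $i\in C(\{i'\})$. The *range* of the circuit is $\ell=\max_i|C(\{i\})|$. It satisfies the following bounds.

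| Circuit | Range |
|---|---|
| Two-qubit gates, depth $T$, any connectivity | $\ell\le4^T$ |
| Nearest-neighbor gates, depth $T$, line or ring | $\ell\le4T+1$ |
| Model $U$ or $\mathcal E$, $D$ layers, degree $\Delta$ | $\ell\le(\Delta+1)^{2D}$ |

All gates of $\mathcal E$ are unital, because averaging over an independent byproduct gives a dephasing channel.

Besides its $N$ output qubits, a circuit may have any number of *work qubits*, which should read zero at the end. A qubit that is simply discarded is modeled by a final reset, and so counts as one non-unital gate. For a circuit with measurement distribution $q$ and a target $\pi$ on $\{0,1\}^N$, we use the overlap

$$
F(q,\pi)=\sum_y\sqrt{\pi(y)\,q(y,0)} .
$$

The total variation distance between $q$ and the zero-padded target is at least $1-F$. The Kullback–Leibler divergence between them is at least $-2\ln F$.

## 4 Results

We first give a general bound on the overlap. We then apply it to circuits of arbitrary connectivity, and finally turn to the ring.

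### 4.1 A depth bound that is independent of phases

For a set $R$ of output qubits, let $\omega_R$ be the reduced state on $R$ of the nonnegative vector $\sum_y\sqrt{\pi(y)}|y\rangle$.

**Lemma 1.** *Let $J\subseteq R$ be sets of output qubits of a circuit. Suppose that $R$ contains all output qubits in $C(J)$, and that every gate supported in $C(J)$ is unital. Then, for every target $\pi$,*

$$
F(q,\pi)^4\le 2^{|R|-|J|}\operatorname{Tr}\omega_R^2 .
\tag{3}
$$

*Proof.* See Appendix A. The proof pulls the final measurement back through the light cone, where unitality bounds the total trace of the measurement operators.

The circuit need not prepare the nonnegative vector, or any pure state. Nevertheless, if this one vector has nearly maximally mixed marginals on all small sets, every shallow unital circuit has exponentially small overlap with $\pi$.

### 4.2 Comparison between $\tilde{\mathcal E}$ and all unital models

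Our target is built from parities $a_k,b_k,c_k$ of a string $x\in\mathbb F_2^n$, for $k=1,\dots,m$. Each involves at most three bits. Define $f=(f_1,\dots,f_m)$ by

$$
f_k(x)=
\begin{cases}
(0,\,b_k(x))&\text{if }a_k(x)=0,\\
(1,\,c_k(x))&\text{if }a_k(x)=1.
\end{cases}
\tag{4}
$$

The target $\pi_N$ is the distribution of $(f(x),f(x'))$ for independent uniform $x,x'$. Here $N=4m$ and $n=\Theta(N/\log N)$. A random choice of the parities works with probability $1-o(1)$.

**Theorem 1.** *There is a constant $\gamma>0$ such that, for every sufficiently large multiple $N$ of four, some distribution $\pi_N$ on $\{0,1\}^N$ has the following properties.*

*(a) The model $\tilde{\mathcal E}$ generates $\pi_N$ exactly on $N$ qubits with $17$ layers and degree $O(\log N)$. With $O(N)$ work qubits, it also does so with $O(\log\log N)$ layers and degree one.*

*(b) Every circuit of range $\ell$ with at most $N/(2\ell)$ non-unital gates satisfies*

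$$
F(q,\pi_N)\le 2\exp\Big(-\frac{\gamma N}{\ell\,\log^3N}\Big).
\tag{5}
$$

*(c) A unitary circuit of two-qubit gates generates $\pi_N$ exactly in depth $O(\log N)$ with $O(N^2)$ work qubits.*

*Proof.* See Appendix B. The main step is to show that $\operatorname{Tr}\omega_R^2\le2\cdot2^{-|R|}$ for every union $R$ of up to order $N/\log^3N$ output pairs. Flipping a bit of $x$ changes only logarithmically many outputs. However, the pattern of this change depends on the parities that Eq. (4) does not display, and averaging over them removes almost all local coherence.

The theorem has three consequences, each valid for any fixed total variation error below one.

*Depth.* With two-qubit gates and clean work qubits, the optimal depth of a unitary or unital circuit for $\pi_N$ is $\Theta(\log N)$. The lower bound is $(\tfrac12-o(1))\log_2N$, while $\tilde{\mathcal E}$ needs only $O(\log\log N)$.

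*Resource states.* On graphs of polylogarithmic degree, both $U$ and $\mathcal E$ need $\Omega(\log N/\log\log N)$ layers, compared with $17$. With any constant number of layers, they need degree $N^{\Omega(1)}$, compared with $O(\log N)$. This gives an asymptotic counterpart to both advantages of $\tilde{\mathcal E}$ observed numerically in Ref. [2].

*Hidden qubits.* For fixed $\varepsilon<1/2$, a unitary circuit of depth $\varepsilon\log_2N$ must discard more than $N^{1-2\varepsilon}/2$ additional qubits. The $17$-layer model uses no logical qubits beyond its $N$ outputs.

### 4.3 Comparison between $\tilde{\mathcal E}$ and unitary models on a ring

If every column contains all edges of the ring, a constant-depth model cannot approach distance one from every shallow circuit.

**Proposition 1.** *If every $G_j$ is the ring, then all three models satisfy $q(y)\le4^D2^{-N}$. Their total variation distance from the uniform distribution is therefore at most $1-4^{-D}$.*

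*Proof.* See Appendix C.

Deleting some bonds of the cluster state removes this restriction. Let $x_k$, $k\in\mathbb Z_n$, be independent uniform bits, and put

$$
y_k=x_{k+1}-x_k\in\{-1,0,1\}.
\tag{6}
$$

Encode the values $-1,0,1$ as $01,00,10$, and place one constant zero between consecutive pairs. This defines a distribution $\pi_N^{\rm ring}$ on $N=3n$ bits.

**Theorem 2.** *The model $\tilde{\mathcal E}$ generates $\pi_N^{\rm ring}$ exactly in $O(1)$ layers, with every $G_j$ a subgraph of the ring. There is a constant $\gamma'$ such that every unitary circuit of range $\ell$ satisfies*

$$
F(q,\pi_N^{\rm ring})\le2\exp\big(-N2^{-\gamma'\ell}\big).
\tag{7}
$$

*For every fixed total variation error in $(0,1)$, the optimal depth of a nearest-neighbor unitary circuit on a ring is $\Theta(\log N)$. Exact generation requires depth $\Omega(N)$.*

*Proof.* See Appendix D. Two different boundary conditions on a region lead to conditional distributions whose supports share exactly one string. No choice of phases can cancel that string's contribution. This conflicts with the local constraints of a shallow pure state, and the conflict accumulates over many regions.

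## 5 Conclusion and outlook

Independent byproducts with a final Pauli correction give an advantage that grows with system size and persists at total variation distance close to one. The advantage in depth is exponential for arbitrary connectivity and unbounded on a ring. The bounds hold for all parameter values of the competitor, so no loss function or training method can avoid them.

These results concern representation. Our targets are easy to sample classically, and we make no claim that gradient descent finds the parameters given here. Both constructions also change the resource graph of Ref. [2]. Proposition 1 shows that some change is necessary for such a strong separation at constant depth.

Two questions remain open. The first is whether $\mathcal E$, which lacks the final correction, has a comparably robust advantage over all shallow unitary circuits. The second is whether constant depth and constant degree together can force unitary depth $\Omega(\log N)$ under arbitrary connectivity. In that setting, Eq. (7) gives $\Omega(\log\log N)$.

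## Appendix A: Proof of Lemma 1

**Reordering the circuit.** Put $B_T=J$ and $B_{t-1}=\Gamma_t(B_t)$, so that $B:=B_0=B(J)$. Put $C_0=B$ and $C_t=\Gamma_t(C_{t-1})$. Call a gate in layer $t$

- *outer* if it misses $C_{t-1}$;
- *inner* if it meets $B_t$;
- *intermediate* otherwise.

These classes are disjoint because $B_t\subseteq C_{t-1}$.

An outer gate in layer $t$ commutes with all earlier non-outer gates, since those are supported in $C_{t-1}$. An inner gate in layer $t$ is supported in $B_{t-1}$. It commutes with every non-inner gate in a layer $t'<t$, since that gate misses $B_{t'}\supseteq B_{t-1}$. Gates within a layer commute by assumption.

We may therefore apply the outer gates first, the inner gates second, and the intermediate gates last. The outer gates miss $B$ and the inner gates act within $B$. Hence the final state is

$$
\Lambda(\sigma_B\otimes\tau),
$$

where $\sigma_B$ and $\tau$ are states on $B$ and its complement. The channel $\Lambda$ consists of the intermediate gates. It acts within $C(J)\setminus J$ and is unital.

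**Pulling back the measurement.** Let $A=R\cup C(J)$. Write $y$ for the outputs in $R$ and $z$ for the other outputs. Define positive operators on $A\setminus B$ by

$$
M_y=\operatorname{Tr}_B\big[\sigma_B^{1/2}\Lambda^\dagger(|y,0\rangle\langle y,0|_A)\sigma_B^{1/2}\big],
\qquad
\tau_z=\langle z,0|\tau|z,0\rangle .
$$

The zeros refer to the work qubits inside and outside $A$, respectively. Then $q(y,z,0)=\operatorname{Tr}(M_y\tau_z)$ and $\sum_z\operatorname{Tr}\tau_z\le1$.

The operator $M=\sum_yM_y$ satisfies $0\le M\le I$. Since $\Lambda$ does not act on $J$, we may trace out $J$ before applying it. This gives

$$
\operatorname{Tr}M^2\le\operatorname{Tr}M
=\operatorname{Tr}\big[(I_{R\setminus J}\otimes|0\rangle\langle0|)\,\Lambda(\sigma_{B\setminus J}\otimes I_{A\setminus B})\big]
\le2^{|R|-|J|}.
\tag{8}
$$

The last step uses $\sigma_{B\setminus J}\le I$ and the unitality of $\Lambda$.

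**Bounding the overlap.** Let $\|\cdot\|_2$ be the Hilbert–Schmidt norm. Fix $z$ and put $\alpha_y=\sqrt{\pi(y,z)}$. Choose operators $W_y$ with $\|W_y\|_2=1$ and

$$
\operatorname{Tr}(W_y^\dagger M_y^{1/2}\tau_z^{1/2})=\|M_y^{1/2}\tau_z^{1/2}\|_2=\sqrt{q(y,z,0)} .
$$

By the Cauchy–Schwarz inequality,

$$
\Big(\sum_y\alpha_y\sqrt{q(y,z,0)}\Big)^2
\le\operatorname{Tr}\tau_z\,\Big\|\sum_y\alpha_yM_y^{1/2}W_y\Big\|_2^2
\le\operatorname{Tr}\tau_z\sum_{y,y'}\alpha_y\alpha_{y'}\sqrt{\operatorname{Tr}(M_yM_{y'})}.
$$

Here each cross term was bounded using $\|M_y^{1/2}M_{y'}^{1/2}\|_\infty\le\|M_y^{1/2}M_{y'}^{1/2}\|_2$.

Take square roots, sum over $z$, and apply Cauchy–Schwarz to that sum. Since $\omega_R(y,y')=\sum_z\sqrt{\pi(y,z)\pi(y',z)}$, we obtain

$$
F^2\le\sum_{y,y'}\omega_R(y,y')\sqrt{\operatorname{Tr}(M_yM_{y'})}
\le\sqrt{\operatorname{Tr}\omega_R^2}\,\sqrt{\operatorname{Tr}M^2}.
$$

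Eq. (8) completes the proof. $\square$

## Appendix B: Proof of Theorem 1

### B.1 Choice of the parities

Let $m=N/4$ and set

$$
n=\Big\lfloor\frac{m}{8\ln m}\Big\rfloor,\qquad
t_0=\frac{n^3}{(43m)^2},\qquad
r=\Big\lfloor\frac{t_0}{12}\Big\rfloor=\Theta\Big(\frac N{\log^3N}\Big).
$$

Choose each of the $3m$ forms $a_k,b_k,c_k$ as a sum of three coordinates. All $9m$ coordinates are drawn independently and uniformly. Write $a(u)=(a_1(u),\dots,a_m(u))$, and let $|\cdot|$ denote Hamming weight.

**Lemma 2.** *With probability $1-o(1)$, the following hold.*

1. *Every coordinate is drawn $O(\log N)$ times.*
2. *$\sum_{u\in\mathbb F_2^n}2^{-|a(u)|}\le\sqrt2$. In particular, $a$ is injective.*
3. *Any $3r$ of the $3m$ forms are linearly independent.*

*Proof.* The number of draws of a coordinate is binomial with mean $9m/n\ge72\ln m$, and this mean is $O(\log N)$. By Chernoff's bound, the number exceeds twice its mean with probability at most $m^{-24}$. A union bound proves item 1.

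If $|u|=w\ge1$, then

$$
\Pr[a_k(u)=1]=\frac{1-(1-2w/n)^3}{2}\ge\frac w{2n}.
$$

Hence $\mathbb E\,2^{-|a(u)|}\le e^{-mw/(4n)}\le n^{-2w}$. There are at most $n^w$ strings of weight $w$, so the sum over $u\ne0$ has expectation at most $1/(n-1)$. Markov's inequality proves the bound in item 2. A nonzero vector in the kernel of $a$ would make the full sum at least two.

A given set of $t$ forms sums to zero only if its $3t$ drawn coordinates can be split into equal pairs. This has probability at most $(3t/n)^{3t/2}$. Since $3^{5/2}e<43$, the probability of a dependency of size at most $3r\le t_0/4$ is at most

$$
\sum_{t=1}^{3r}\Big(\frac{3em}t\Big)^t\Big(\frac{3t}n\Big)^{3t/2}
\le\sum_{t=1}^{3r}\Big(\frac t{t_0}\Big)^{t/2}
\le\sum_{t\ge1}\sqrt{\frac t{t_0}}\;2^{1-t}=o(1).
$$

This proves item 3. $\square$

Fix parities with these properties. The map $f$ is injective, because it displays $a(x)$.

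### B.2 The reduced states

**Lemma 3.** *For the target $\pi_N$, every union $R$ of at most $r$ output pairs satisfies $\operatorname{Tr}\omega_R^2\le2\cdot2^{-|R|}$.*

*Proof.* The target is a product of two copies, and purity is multiplicative. It suffices to prove the bound $\sqrt2\cdot2^{-|R|}$ for one copy. Let $R$ consist of the pairs indexed by $S$, with $|S|\le r$.

Because $f$ is injective, $2^n\omega_R(y,y')$ counts the pairs $(x,u)$ such that

- $f_S(x)=y$ and $f_S(x+u)=y'$;
- $f(x)$ and $f(x+u)$ agree outside $S$.

For such a pair, $a(u)$ vanishes outside $S$, and on $S$ it is determined by $y$ and $y'$. Since $a$ is injective, at most one $u$ contributes to each matrix entry. Define

$$
\nu_u(y,y')=\Pr_x[f_S(x)=y,\ f_S(x+u)=y'] .
$$

Then

$$
\operatorname{Tr}\omega_R^2\le\sum_{u:\ \operatorname{supp}a(u)\subseteq S}\ \sum_{y,y'}\nu_u(y,y')^2 .
\tag{9}
$$

Fix $u$ in this sum. By Lemma 2, the triples $(a_k(x),b_k(x),c_k(x))$, $k\in S$, are independent and uniform.

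If $a_k(u)=0$, then $f_k(x)$ determines $f_k(x+u)$. Together they take four equally likely values. If $a_k(u)=1$, one of them reveals $b_k(x)$ and the other reveals $c_k(x)$. Together they determine the whole triple and take eight equally likely values.

The inner sum in Eq. (9) is therefore $4^{-|S|}2^{-|a(u)|}$. Item 2 of Lemma 2 completes the proof. $\square$

### B.3 The lower bound

Consider a circuit as in part (b), and suppose first that $\ell\le r$. Mark one qubit in the support of each non-unital gate. A marked qubit belongs to $C(\{i\})$ for at most $\ell$ choices of $i$. Hence at least $N/2$ outputs $i$ have no marked qubit in $C(\{i\})$.

Let $J$ consist of $\lfloor r/\ell\rfloor$ such outputs. Every gate supported in $C(J)$ is unital, and $|C(J)|\le r$. Let $R$ be the union of the output pairs that meet $C(J)$. Lemmas 1 and 3 give

$$
F^4\le2^{1-\lfloor r/\ell\rfloor}\le4\cdot2^{-r/\ell}.
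$$

For $\ell>r$, this inequality holds trivially. Since $r=\Theta(N/\log^3N)$, it implies Eq. (5).

### B.4 Generation with byproducts

We work in the picture of Sec. 3.2. Divide the qubits into two registers of size $2m$. Let $I_1$ and $I_2$ be their first $n$ qubits. Perform the following steps, with all additions modulo two.

1. Retain the byproducts on $I_2$, so that it holds a uniform string $s$. Add $f(s)$ to the first register.
2. Retain the byproducts $s'$ on $I_1$, so that it holds $x'=f(s)|_{I_1}+s'$. Add $f(x')$ to the second register.

We take $p_i^j=0$ at these $2n$ locations and $p_i^j=1$ elsewhere. The string $x'$ is uniform and independent of $s$. The final correction removes $s'$ from $I_1$ and $s$ from $I_2$. The output is $(f(s),f(x'))$, whose distribution is $\pi_N$.

It remains to add $f(x)$ to one register when the other holds $x$ in the computational basis. In that situation, one layer of $CZ$ gates between the registers can apply $Z^{\kappa(x)}$ to each target qubit, for a parity $\kappa$ of our choice. We use the identity

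$$
e^{i\theta_4X}Z^{\kappa_3+\kappa_4}e^{i\theta_3X}Z^{\kappa_2+\kappa_3}e^{i\theta_2X}Z^{\kappa_1+\kappa_2}e^{i\theta_1X}Z^{\kappa_1}e^{i\theta_0X}
=Z^{\kappa_4}e^{i\varphi X},
\tag{10}
$$

where $\varphi=\theta_0+\sum_{h=1}^4(-1)^{\kappa_h}\theta_h$. If $\varphi=\frac\pi4(1-(-1)^v)$, this operation adds the bit $v$ to a computational basis state, up to a phase.

For the first bit of a pair, take $\theta_0=\pi/4$, $\theta_1=-\pi/4$, all other angles zero, and all $\kappa_h=a_k$. The second bit $v$ satisfies

$$
(-1)^v=\tfrac12\big[(-1)^{b_k}+(-1)^{a_k+b_k}-(-1)^{a_k+c_k}+(-1)^{c_k}\big].
$$

For this bit, take

$$
(\kappa_1,\dots,\kappa_4)=(b_k,\ a_k+b_k,\ a_k+c_k,\ c_k),\qquad
(\theta_0,\dots,\theta_4)=\Big(\frac\pi4,-\frac\pi8,-\frac\pi8,\frac\pi8,-\frac\pi8\Big).
$$

Eq. (10) occupies nine layers and is applied to all target qubits in parallel. The degree is $O(\log N)$ by item 1 of Lemma 2.

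Step 1 uses layers $1$ to $9$, and step 2 uses layers $9$ to $17$. They can share layer $9$ because it contains only commuting $X$ operations. The control register is in a computational basis state whenever a $CZ$ layer acts. This proves the first claim of part (a).

For the second claim, use CNOT trees to make one copy of each bit of $x$ for each time it was drawn. This takes $9m$ work qubits and depth $O(\log\log N)$. Add each $f_k(x)$ to its target pair with a constant-size circuit on its own copies, and then undo the trees. By Sec. 3.2, both steps take $O(\log\log N)$ layers of degree one.

### B.5 The unitary upper bound

Prepare $x$ and $x'$ in uniform superposition on work qubits, and compute $f(x)$ and $f(x')$ as above. Since $a$ is linear and injective, every bit of $x$ and $x'$ is a parity of output bits. Copying trees and parity trees compute all these parities in depth $O(\log N)$ with $O(N^2)$ work qubits. Add them to $x$ and $x'$, and undo the trees. All work qubits now hold zero, which proves part (c). $\square$

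## Appendix C: Proof of Proposition 1

We use the space-time duality of the kicked Ising chain [15]. Insert a computational basis at each layer of Eq. (1), and collect the $D$ bits of row $i$ into $z_i\in\{0,1\}^D$. This gives

$$
\langle y|U(\boldsymbol\theta,\boldsymbol s)|+\rangle^{\otimes N}
=2^{-N(D+1)/2}\sum_{z_1,\dots,z_N}\prod_{i\in\mathbb Z_N}d_i(z_i)(-1)^{z_i\cdot z_{i+1}} .
$$

The factor $d_i$ has modulus one. It contains the rotations, byproducts and Hadamard signs of row $i$. The expression equals

$$
2^{-N/2}\operatorname{Tr}\prod_i\big(\operatorname{diag}(d_i)H^{\otimes D}\big).
$$

The trace of a unitary on $D$ qubits has modulus at most $2^D$. A final Pauli correction only permutes the outcomes, and averaging over $\boldsymbol s$ preserves the bound. Hence $q(y)\le4^D2^{-N}$, and so $\sum_y\min\{q(y),2^{-N}\}\ge4^{-D}$. $\square$

## Appendix D: Proof of Theorem 2

### D.1 Upper bounds

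Write $x_k$ into the $k$-th constant-zero position with a fair bit flip. Compute the two bits of $y_k$ with Toffoli gates controlled by $x_k$ and $x_{k+1}$. This is a nearest-neighbor circuit of constant depth, and the final correction erases the $x_k$. By Sec. 3.2, it is an instance of $\tilde{\mathcal E}$ with $O(1)$ layers.

For unitary circuits, we use the following result of Ref. [8]. For a fixed normal tensor $A$, the normalized state with amplitudes proportional to $\operatorname{Tr}(A^{y_1}\cdots A^{y_n})$ can be prepared with overlap at least $1-\varepsilon$ by a local unitary circuit of depth $O(\log(n/\varepsilon))$.

Take $A^0=I$, $A^1=|0\rangle\langle1|$ and $A^{-1}=|1\rangle\langle0|$. Products of two of these span all $2\times2$ matrices, so the tensor is normal up to scale. The trace counts the preimages of $y$ under Eq. (6). This count is zero or one except at $y=0$, where it is two. The Born distribution is thus within $O(2^{-n})$ of the target, and depth $O(\log N)$ suffices for any fixed error.

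### D.2 Local constraints

Let $|\psi\rangle=W|\xi\rangle$ be the output of a unitary circuit of range $\ell$, with product input $|\xi\rangle$. We treat the constant-zero positions as work qubits. We may assume $n>4\ell+2$, since otherwise Eq. (7) is trivial for large enough $\gamma'$.

Let $J_k$ be the two qubits that encode $y_k$, and let $O_k$ project onto $y_k=0$. Define

$$
P_k=W\big(|\xi\rangle\langle\xi|_{B(J_k)}\otimes I\big)W^\dagger .
$$

This projector fixes $|\psi\rangle$ and is supported on $C(J_k)$, which has at most $2\ell$ qubits. Since $W^\dagger O_kW$ is supported on $B(J_k)$,

$$
P_kO_kP_k=\lambda_kP_k\quad\text{for some }\lambda_k\in[0,1].
\tag{11}
$$

Regard $y_e$ as living on the edge $e=\{e,e+1\}$ of the cycle $\mathbb Z_n$. Let $V_k$ consist of the vertices $k-1$ and $k+2$, together with the endpoints of every edge that has a qubit in $C(J_k)$. Then $|V_k|\le4\ell+2<n$. Let $S_k$ be the set of edges with both endpoints in $V_k$.

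Call a vertex of $V_k$ a *boundary* vertex if it has a neighbor outside $V_k$, and *interior* otherwise. There are at most $4\ell$ interior vertices, and they include $k$ and $k+1$.

For $\beta\in\{0,1\}$, let $\mu_{k,\beta}$ be the distribution of $y_{S_k}$ when all boundary bits equal $\beta$ and the interior bits are uniform. These distributions have three properties:

- The event $y_k=0$ has probability $1/2$.
- The all-zero string has probability at least $2^{-4\ell}$.
- The supports of $\mu_{k,0}$ and $\mu_{k,1}$ share only the all-zero string.

To see the last property, note that two assignments with the same differences differ by a constant on each component of $V_k$. Each component contains a boundary vertex, so this constant is one. The assignments must then be identically zero and identically one.

Let $Q_k$ be obtained from $P_k$ by projecting its work qubits onto $|0\rangle$. We regard $Q_k$ as an operator on the qubits of $S_k$, with $0\le Q_k\le I$.

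**Lemma 4.** *Put $\eta=2^{-8\ell-6}$. For each $k$, there is a $\beta_k\in\{0,1\}$ such that every state $\sigma$ with diagonal $\mu_{k,\beta_k}$ satisfies $\operatorname{Tr}(Q_k\sigma)\le1-\eta$.*

*Proof.* Suppose that states $\sigma_0$ and $\sigma_1$ violate this for $\beta=0$ and $\beta=1$. Append the work qubits in state $|0\rangle$ and drop the index $k$. Then $\|(I-P)\sigma_\beta^{1/2}\|_2<\sqrt\eta$ for both values of $\beta$.

The diagonal operator $Y=O-\lambda I$ has norm at most one. By Eq. (11), $Y=(I-P)Y+PY(I-P)$. It follows that

$$
|\operatorname{Tr}(Y\sigma_0)|<2\sqrt\eta,\qquad
\|\sigma_0^{1/2}Y\sigma_1^{1/2}\|_2<2\sqrt\eta .
\tag{12}
$$

Since $\operatorname{Tr}(Y\sigma_0)=1/2-\lambda$, the first inequality gives $1-\lambda\ge1/4$.

Each $\sigma_\beta$ is supported on the span of the strings in the support of its diagonal. These two sets share only the all-zero string, and $Y$ is diagonal. Hence

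$$
\sigma_0^{1/2}Y\sigma_1^{1/2}=(1-\lambda)\,\sigma_0^{1/2}|0\rangle\langle0|\sigma_1^{1/2}.
$$

The Hilbert–Schmidt norm of this operator is at least $2^{-4\ell}/4=2\sqrt\eta$, contradicting Eq. (12). $\square$

Now compress $Q_k$ to the span of the support of $\mu_{k,\beta_k}$. Maximizing $\operatorname{Tr}(Q_k\sigma)$ over states with this diagonal is a semidefinite program. The diagonal state is strictly feasible, so strong duality holds and the dual optimum is attained. There is therefore a function $w_k$ such that, on this span,

$$
0\le Q_k\le\operatorname{diag}(w_k),\qquad
\mathbb E_{\mu_{k,\beta_k}}w_k\le1-\eta .
\tag{13}
$$

### D.3 Amplification

Let $V_k^+$ consist of $V_k$ and its neighbors, so that $|V_k^+|\le18\ell$. Every qubit lies in at most $\ell$ of the sets $C(J_k)$. Every vertex of $V_k^+$ is within distance two of an endpoint of an edge with a qubit in $C(J_k)$. Hence every vertex lies in $O(\ell)$ of the sets $V_k^+$.

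A greedy choice therefore gives a nonempty set $K$ of $\Omega(n/\ell^2)$ indices for which the $C(J_k)$ are pairwise disjoint and the $V_k^+$ are pairwise disjoint.

Let $E_k$ be the event that, on every edge leaving $V_k$, the inner bit equals $\beta_k$ and the outer bit equals $1-\beta_k$. The events $E_k$, $k\in K$, are independent. Each has probability at least $2^{-18\ell}$.

Let $z$ denote the outputs outside $\bigcup_{k\in K}S_k$. A nonzero difference determines both bits of its edge, so $z$ determines the set $K(z)$ of indices for which $E_k$ occurs. Moreover, $z$ does not depend on any interior bit. Conditioned on $z$, the strings $y_{S_k}$ with $k\in K(z)$ are thus independent, with distributions $\mu_{k,\beta_k}$.

Let $|\phi\rangle$ have the target probabilities, work qubits equal to zero, and the same phases as $|\psi\rangle$. Then $F=\langle\phi|\psi\rangle$. Write $|\phi_z\rangle$ for its normalized state conditioned on $z$. Since $\prod_{k\in K}P_k$ is a projector that fixes $|\psi\rangle$,

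$$
F^2\le\langle\phi|\prod_{k\in K}P_k|\phi\rangle
=\mathbb E_z\langle\phi_z|\bigotimes_{k\in K}Q_k|\phi_z\rangle .
$$

Bound $Q_k$ by $I$ for $k\notin K(z)$, and use Eq. (13) for $k\in K(z)$. Inequalities between positive operators are preserved by tensor products. The resulting operator is diagonal, so its expectation depends only on the conditional probabilities. We obtain

$$
F^2\le\mathbb E_z(1-\eta)^{|K(z)|}
\le(1-\eta\,2^{-18\ell})^{|K|}
\le\exp\big(-|K|\,2^{-26\ell-6}\big).
\tag{14}
$$

Since $|K|=\Omega(N/\ell^2)$, this proves Eq. (7).

For a nearest-neighbor circuit of depth $T$, we have $\ell\le4T+1$. Any fixed total variation error below one therefore requires $T=\Omega(\log N)$. Finally, Eq. (14) gives $F<1$ whenever $n>4\ell+2$, so exact generation requires $T=\Omega(N)$. $\square$
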